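# Efficiency Bounds and Efficient Estimation for the Components of an Additive Triangular Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ozabaci, Henderson and Su (2013) obtain the oracle distribution for the component of an endogenous regressor in an additive triangular model. We find the efficiency bound for regular estimation of the kernel-smoothed level and gradient of each structural, control function and first-stage component with a continuous argument, and we construct an estimator that attains it. For endogenous regressors and control functions, the bound is the variance of an optimally weighted oracle. For an included exogenous regressor it is strictly larger, unless a weighted mean slope of the control function vanishes. With a linear control function and constant variances the loss factor is $1/(1-R^2)$, where $R^2$ measures endogeneity. The bounds refer to the model in which all components have two derivatives. We assume identification, absolute continuity, local overlap, a Lipschitz control function, and regularity of the conditional error moments. Compact supports and eigenvalue conditions on the design are not needed.

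**Keywords:** Additive Regression, Control Function, Convolution Theorem, Generated Regressors, Oracle Property

**JEL Classification Codes:** C14, C36

## 1 Introduction

The control function approach of Newey et al. (1999) corrects for endogeneity by adding first-stage errors to the outcome regression. Ozabaci, Henderson and Su (2013), hereafter OHS, make both equations additive. Their main result, Theorem 3.2, concerns the component of an endogenous regressor. It says that a series and kernel estimator behaves like the local-linear estimator of an oracle who knows all other components. They remark that the remaining components can be treated similarly.

This leaves open which variance is the best attainable one, and whether the oracle is the right benchmark for every component. An included exogenous regressor enters both equations. A local change in its first-stage component moves the control variable exactly where its structural component is being estimated, so the first-stage error need not average out.

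We settle both questions under the assumptions of Section 3.1. To each continuous variable in the system we attach an explicit information matrix. We construct estimators that are jointly asymptotically normal with the inverse information as variance, and we show that no regular estimator improves on them. There are three cases.

1. For an endogenous regressor or a control variable, the efficient variance is that of an oracle using inverse-variance weights. It never exceeds the variance of the unweighted oracle of OHS.
2. For an included exogenous regressor, the efficient variance contains an explicit additional term. The weighted oracle variance is attainable by a regular estimator if and only if a weighted conditional mean of the control function's gradient is zero. The loss can be arbitrarily large, and a risk bound shows that irregular estimators cannot avoid its order of magnitude.
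3. For an excluded instrument, the outcome equation is informative about the first-stage components. Unless the control function is flat, they can be estimated more precisely than by a first-stage oracle.

The lower bounds allow all components the same smoothness, two derivatives, which is the weakest case admitted by OHS. They need not apply if the first stage is known to be smoother. The positive results dispense with the compact supports, eigenvalue bounds and smooth densities of OHS, but ask more of the error moments.

Section 2 presents the model and the estimator, and Section 3 its asymptotic theory. Section 4 gives the efficiency bounds and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

Our procedure has three steps. A spline pilot provides a point at which to linearize the model. A penalized regression then updates both equations together. Finally, a local generalized least squares regression estimates all functions of one variable at once.

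Dots denote derivatives, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C$ is a generic constant. We write w.p.a.1 for "with probability approaching one". For a kernel $K$ and bandwidth $h$, put
$$\upsilon_{ij}=\int v^iK(v)^j\,dv,\qquad \delta_n=(nh)^{-1/2}+h^2,\qquad \ell=\log n,\qquad \rho=\ell^3n^{-2/5}.$$

### 2.1 Model

Let $X$ contain $d_x$ endogenous regressors, and let $Z=(Z_1',Z_2')'$ contain the included and excluded exogenous variables. With $W=(X',Z_1',U')'$, the model of OHS is
$$
\begin{aligned}
Y&=G(W)+e, & E(e\mid X,Z)&=0, & G(w)&=\textstyle\sum_j g_j(w_j),\\
X&=m(Z)+U, & E(U\mid Z)&=0, & m_l(z)&=\textstyle\sum_k m_{lk}(z_k).
\end{aligned}\tag{2.1}
$$
The components of $G$ in $(X,Z_1)$ form the structural function. Its components in $U$, written $\lambda_1,\dots,\lambda_{d_x}$, form the control function. One entry of $Z_1$ is constant and carries the intercepts. Define
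$$D=(\dot\lambda_l(U_l))_{l\le d_x},\qquad \xi=(e,U')',\qquad \Lambda=\operatorname{diag}(\sigma^{-2},\Sigma^{-1}),$$
where $\sigma^2=E(e^2\mid X,Z)$ and $\Sigma=E(UU'\mid Z)$.

A *coordinate* is a scalar entry of $(X,Z,U)$. Fix a coordinate $T$ with density $f_T$, and a compact interval $J$ of positive length. Let $\beta(\cdot)$ stack all unknown functions whose argument is $T$, with the component of $G$, if any, first. We normalize $\int_J\beta=0$ and estimate $\gamma(t)=(\beta(t)',\dot\beta(t)')'$ for $t\in J$.

To first order, a change in $\beta(T)$ moves $E(Y\mid X,Z)$ and $E(X\mid Z)$ through the matrix
$$
A=\begin{pmatrix}1\\0\end{pmatrix}\ \ (T\text{ in }X\text{ or }U),\qquad
A=\begin{pmatrix}1&-D'\\0&I_{d_x}\end{pmatrix}\ \ (T\text{ in }Z_1),\qquad
A=\begin{pmatrix}-D'\\I_{d_x}\end{pmatrix}\ \ (T\text{ in }Z_2).
$$
The *local information* is
$$\mathcal I(t)=f_T(t)\,E(A'\Lambda A\mid T=t).\tag{2.2}$$

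The form $A'\Lambda A$ is familiar from sequential moment restrictions. Chamberlain (1992) and Ai and Chen (2012) derive bounds for root-$n$ parameters in such models, and Hahn and Ridder (2013) compute the effect of generated regressors on root-$n$ estimators. For curves, Su and Ullah (2008) and Mammen et al. (2012) give limit theory for particular estimators. The latter show that first-stage noise can survive in the limit. Jeon and Van Bever (2022) and Wu et al. (2026) also study regression on estimated covariates. We know of no earlier pointwise efficiency bound for (2.1), or of an estimator attaining one.

With observed regressors, oracle results are due to Mammen et al. (1999), Horowitz and Mammen (2004), Horowitz et al. (2006) and Wahl (2014), among others. The gain from inverse-variance weighting is known in that setting (Horowitz and Mammen, 2004; Efromovich, 2013). This literature uses rectangular supports, eigenvalue bounds or a minimal angle between component spaces.

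Such conditions are awkward here. The support of $(X_1,U_1)$ cannot be a nondegenerate rectangle $[a,b]\times[c,d]$. If it were, then $c<0$, and the event $\{m_1(Z)>b-c-\epsilon\}$ would have positive probability and force $U_1<c+\epsilon$. For small $\epsilon$ this contradicts $E(U_1\mid Z)=0$. We therefore work from identification directly.

### 2.2 Estimation

Split the sample into folds $I_0,I_1,I_2$ whose sizes differ by at most one. Put
$$\chi_i=1\{\|(X_i',Z_i')\|\le\log\ell\},\qquad \chi_i^Z=1\{\|Z_i\|\le\log\ell\}.$$
Let $\mathcal G$ be the set of functions $u$ on $\mathbb R$ that have a Lipschitz derivative, vanish outside $[-\ell,\ell]$, and satisfy $|u|,|\dot u|,|\ddot u|\le\ell$. Let $\mathcal S$ consist of the quadratic splines in $\mathcal G$ with knots in $n^{-1/5}\mathbb Z$. We identify an additive function with its list of components.

**Step 1 (pilot and screening).** On $\{i\in I_0:\chi_i^Z=1\}$, regress each $X_l$ on $Z$ by least squares over additive functions with components in $\mathcal S$. This gives $\tilde m$, the residuals $\tilde U_i=X_i-\tilde m(Z_i)$, and hence $\tilde W_i$ and $\tilde T_i$. On $\{i\in I_0:\chi_i=1\}$, regress $Y$ on $\tilde W$ in the same way to obtain $\tilde G$. Define $\tilde\beta$, $\tilde D_i$, $\tilde A_i$ and $\tilde\xi_i=(\tilde e_i,\tilde U_i')'$ by substitution.

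Estimate $\sigma^2(x,z)$ and $\Sigma(z)$ by averaging $\tilde e_i^2$ and $\tilde U_i\tilde U_i'$ over the respective pilot observations within distance $1/\ell$ of the argument. Clip the eigenvalues to $[1/L,L]$, with $L$ from Assumption A3, and use the identity for an empty average. This gives $\tilde\Lambda$.

Among additive functions with components in $2\mathcal G$, let
$$\mathcal M=\Big\{u:\sum_{i\in I_0}\chi_i^Zu(Z_i)^2\le n\rho^2\Big\},\qquad
\mathcal F=\Big\{F:\sum_{i\in I_0}\chi_iF(\tilde W_i)^2\le n\rho^2\Big\}.$$
Keep $i\in I_1$ if $\chi_i^Z=1$. Keep $i\in I_2$ if $\chi_i=1$ and
$$\sup_{u\in\mathcal M}|u(Z_i)|\le n^{-1/4},\qquad \sup_{F\in\mathcal F}\max_l|\dot F_{U_l}(\tilde U_{li})|\le n^{-1/8},\tag{2.3}$$
where $F_{U_l}$ is the component of $F$ in $U_l$. Fold $I_2$ supplies outcome equations and fold $I_1$ supplies first-stage equations, through the selection matrices
$$S_i=\operatorname{diag}\big(1\{i\in I_2\text{ is kept}\},\ 1\{i\in I_1\text{ is kept}\}I_{d_x}\big).$$

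**Step 2 (joint update).** Let $\theta=(F,\Delta)$ be an additive correction to $(\tilde G,\tilde m)$. Let $\|\theta\|_{\mathbb H}^2$ be the sum of $\int(u^2+\dot u^2+\ddot u^2)$ over its components $u$, and let $\mathbb H$ be the resulting Sobolev space. Define
$$\phi_i(\theta)=\begin{pmatrix}F(\tilde W_i)-\tilde D_i'\Delta(Z_i)\\ \Delta(Z_i)\end{pmatrix}=\tilde A_i\theta_T(\tilde T_i)+\psi_i(\theta).$$
Here $\theta_T$ stacks the components with argument $T$, and $\psi_i$ collects the rest. Let $\hat\theta$ minimize
$$\sum_i\|S_i\{\tilde\xi_i-\phi_i(\theta)\}\|^2+\ell^{-4}\|\theta\|_{\mathbb H}^2\quad\text{subject to}\quad\int_J(\tilde\beta+\theta_T)=0.$$
On $\mathbb H_0=\{\theta\in\mathbb H:\int_J\theta_T=0\}$, the quadratic part of this criterion is
$$Q(\theta)=\sum_i\|S_i\phi_i(\theta)\|^2+\ell^{-4}\|\theta\|_{\mathbb H}^2 .$$

**Step 3 (local regression).** Let $I_T=I_1\cup I_2$ if $T$ is in $Z$, and $I_T=I_2$ otherwise. For $i\in I_T$ put
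$$\tilde Y_i=\tilde\xi_i+\tilde A_i\tilde\beta(\tilde T_i)-\psi_i(\hat\theta),\qquad \tilde v_i=\frac{\tilde T_i-t}{h},\qquad
\mathsf w_i=\big[K(\tilde v_i)1\{\tilde T_i\in J\}S_i\tilde\Lambda_i\big]^{1/2}.$$
Minimize
$$\sum_{i\in I_T}\big\|\mathsf w_i\{\tilde Y_i-\tilde A_i(b_0+b_1\tilde v_i)-\psi_i(\vartheta)\}\big\|^2+Q(\vartheta)\tag{2.4}$$
over $b_0$, $b_1$ and $\vartheta\in\mathbb H_0$, taking $b_0=b_1=0$ if the solution is not unique. The estimator $\hat\gamma(t)$ is the average of $(b_0',b_1'/h)'$ over the three cyclic rotations of the folds.

The backfitting step of OHS fits one function and holds all others fixed. In (2.4), functions that share an argument are fitted together, and the others may move at the price $Q(\vartheta)$.

Several ingredients are borrowed. The pilot and kernel design follows Horowitz and Mammen (2004) and OHS. The rotation of folds is cross-fitting (Chernozhukov et al., 2018). Escanciano and Pérez-Izquierdo (2023) make first-order corrections for generated regressors. Our analysis compares optimal linear weights with explicit feasible weights, in the spirit of Donoho (1994) and Hirshberg and Wager (2021). Guo and Zhang (2019) also modify local-linear weights to reduce nuisance error.

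## 3 Asymptotic properties

We list the assumptions, then give a linear expansion and its consequences.

### 3.1 Assumptions

Write $\mu_V$ for the law of a coordinate $V$. The dimensions are fixed.

**Assumption A1.** (i) The observations are IID and satisfy (2.1).

(ii) The laws of $W$ and of $Z$ are each absolutely continuous with respect to the product of their marginals. Each $U_l$ has a Lebesgue density.

(iii) For $\mathbf V=W$ and for $\mathbf V=Z$: if Borel functions satisfy $\sum_ju_j(V_j)=0$ a.s., then each $u_j(V_j)$ is a.s. constant.

**Assumption A2.** Every component $u$ of $G$ and $m$ is defined on $\mathbb R$, has a locally Lipschitz derivative, and satisfies $|\ddot u(s)|\le C(1+|s|)^C$ a.e. Each $\dot\lambda_l$ is bounded.

**Assumption A3.** The functions $\sigma^2$ and $\Sigma$ are continuous, with eigenvalues in $[1/L,L]$ for a known $L$. For some $\eta>0$, $E(|e|^{2+\eta}\mid X,Z)$ and $E(\|U\|^{2+\eta}\mid Z)$ are bounded.

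**Assumption A4.** (i) $f_T$ is bounded on a neighborhood of $J$ and bounded away from zero on $J$.

(ii) For each other coordinate $V$, the laws of $V$ given $T=s$, $s\in J$, have $\mu_V$-densities $k_V(\cdot\mid s)$ that are uniformly integrable.

**Assumption A5.** $K$ is a symmetric density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. The bandwidth satisfies $h\to0$ and, for large $n$, $h\ge n^{-\kappa}$ with some $\kappa<1/2$. If $T$ is in $U$, then $\kappa<1/4$.

A1(ii) holds if the nonconstant entries of $W$ and of $Z$ have joint densities, as in OHS. It also permits discrete exogenous variables, such as dummies. A1(iii) is an additive version of the identification condition of Newey et al. (1999). It holds if those densities are positive on connected open sets of probability one, because each $u_j$ is then a.e. constant on every open rectangle inside the set. A4(ii) is the overlap condition. It holds if $k_V$ is bounded, or if $s\mapsto k_V(\cdot\mid s)$ is continuous in $L^1(\mu_V)$.

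For example, let $d_x=1$ and let the nonconstant entries of $Z$ be independent uniforms, at least one of them excluded. Let their first-stage components be smooth with nonvanishing derivatives. Let $U$ be independent of $Z$, and either normal or Student with more than two degrees of freedom. Then A1(ii)–(iii) hold, and A4 holds for every nonconstant coordinate and every compact interval in its support. In the Student case, the correlation of $1\{X>s\}$ and $1\{U>s\}$ tends to one as $s\to\infty$, so the minimal angle condition fails.

Our assumptions and those of OHS are not nested. In particular, A3 is stronger than their moment conditions, and A4(ii) also covers pairs that involve $Z_2$.

### 3.2 Theorems

Let $H=\operatorname{diag}(1,h)\otimes I$ and $v_i=(T_i-t)/h$, and define
$$K_i=K(v_i)1\{T_i\in J\},\qquad \Phi_i=(A_i,\ v_iA_i),\qquad \mathbb M=h^{-1}E(K_i\Phi_i'\Lambda_i\Phi_i).$$
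Let $\tau(s)=\beta(s)-\beta(t)-\dot\beta(t)(s-t)$. By A2–A5, the eigenvalues of $\mathbb M$ are bounded away from zero and infinity, uniformly in $t\in J$ and small $h$.

**Theorem 3.1.** *Under Assumptions A1–A5, for every sequence $t=t_n\in J$,*
$$H[\hat\gamma(t)-\gamma(t)]=\mathbb M^{-1}\frac1{nh}\sum_{i=1}^nK_i\Phi_i'\Lambda_i\{\xi_i+A_i\tau(T_i)\}+o_P(\delta_n).$$

When $T$ is in $X$ or $U$, the leading term involves only the error $e$ and is that of the weighted oracle. When $T$ is in $Z$, the first-stage error enters at first order.

For uniform convergence we use a median version, so that no further moments are needed. Divide the sample into $\lceil16\log n\rceil$ equal blocks, discarding any remainder. Compute $\hat\gamma$ in each block on a grid of $O(1/h)$ points of $J$ with mesh at most $h$, and take coordinatewise medians. Extend from the nearest grid point, linearly for the level and as a constant for the gradient. Call the result $\check\gamma$.

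**Theorem 3.2.** *Suppose that Assumptions A1–A5 hold.*

*(i) (Joint normality) Let $nh^5=O(1)$, and let $t$ be an interior point of $J$ at which $\mathcal I$ and $\ddot\beta$ are continuous. Then*
$$\sqrt{nh}\,\{H[\hat\gamma(t)-\gamma(t)]-b(t)\}\overset{D}{\to}N(0,\Omega(t)),$$
*where*
$$b(t)=\begin{pmatrix}\frac12\upsilon_{21}h^2\ddot\beta(t)\\0\end{pmatrix},\qquad
\Omega(t)=\begin{pmatrix}\upsilon_{02}&0\\0&\upsilon_{22}/\upsilon_{21}^2\end{pmatrix}\otimes\mathcal I(t)^{-1}.$$
*For finitely many distinct pairs $(T,t)$ that satisfy these conditions, convergence is joint and the limits are independent.*

*(ii) (Uniform consistency)*
$$\sup_{t\in J}\|H[\check\gamma(t)-\gamma(t)]\|=O_P\big((nh/\log n)^{-1/2}+h^2\big).$$

Part (i) also gives the distribution of differences of the structural function between two points. In particular, if a component is pinned to zero at a point, as in OHS, the variances at the evaluation point and the reference point add. Equation (A.5) below supplies a consistent estimator of $\mathbb M$, and hence standard errors.

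The proof of Theorem 3.1 uses continuity of the variances and their lower bounds only for the weights. The expansion therefore holds without them if both $\tilde\Lambda$ and $\Lambda$ are replaced by the identity. For $T=X_1$, this gives the unweighted oracle property of OHS under our design conditions.

## 4 Efficiency bounds

Take a pair $(T,t)$ as in Theorem 3.2(i), with $h=h_0n^{-1/5}$. For a smooth, compactly supported vector function $\varphi$, add
$$\zeta_n(s)=(nh)^{-1/2}\varphi\big((s-t)/h\big)$$
to $\beta$, and restore the normalization through the intercepts. Second derivatives change by bounded amounts. Appendix B constructs laws $P_{n,\varphi}$ that satisfy (2.1) with these components. Their densities with respect to the true law $P$ of one observation tend to one uniformly. The errors need not be normal.

The centering in Theorem 3.2(i) is, up to $o(h^2)$, the smoothed parameter
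$$\gamma_h=\int\begin{pmatrix}1\\v/\upsilon_{21}\end{pmatrix}\otimes\beta(t+hv)\,K(v)\,dv .$$
An estimator $\bar\gamma$ is *regular* if $\sqrt{nh}\{\bar\gamma-\gamma_h(P_{n,\varphi})\}$ has a limit law under $P_{n,\varphi}$ that does not depend on $\varphi$.

**Theorem 4.1.** *Assume the conditions of Theorem 3.2(i), with $h=h_0n^{-1/5}$.*

*(i) The limit law of every regular estimator is the convolution of $N(0,\Omega(t))$ with some probability law. The estimator $H\hat\gamma(t)$ is regular, with limit $N(0,\Omega(t))$.*

*(ii) Let $\beta_a$ be an entry of $\beta$, and let $\mathcal V=[\mathcal I(t)^{-1}]_{aa}$. For every $M>0$ there are $h_0$ and $\varphi$, changing $\ddot\beta_a$ by at most $M$, such that every estimator $\bar\beta_a$ satisfies*
$$\liminf_{n\to\infty}\ n^{4/5}\max_{P'\in\{P,P_{n,\varphi}\}}E_{P'}\{\bar\beta_a-\beta_a(t;P')\}^2\ \ge\ c_0M^{2/5}\mathcal V^{4/5}.$$
*Here $c_0>0$ is a universal constant.*

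Write $E_t$ for expectation given $T=t$. Put
$$\mathcal V^o=\frac1{f_T(t)E_t\sigma^{-2}},\qquad \bar D=\frac{E_t(\sigma^{-2}D)}{E_t\sigma^{-2}} .$$
Apart from the kernel constants, $\mathcal V^o$ is the variance of the inverse-variance weighted oracle. The unweighted oracle of OHS has variance $E_t\sigma^2/f_T(t)$.

**Corollary 4.2.** *Under the same conditions, the efficient variances are as follows, apart from the kernel constants.*

*(i) If $T$ is in $X$ or $U$, the efficient variance is $\mathcal V^o$. It is strictly below $E_t\sigma^2/f_T(t)$ unless $\sigma^2$ is a.s. constant given $T=t$.*

*(ii) If $T$ is in $Z_1$, the efficient variance of its structural component is*
$$\mathcal V^o+\frac1{f_T(t)}\,\bar D'\Big[E_t\big\{\Sigma^{-1}+\sigma^{-2}(D-\bar D)(D-\bar D)'\big\}\Big]^{-1}\bar D.\tag{4.1}$$
*A regular estimator can attain $\mathcal V^o$ if and only if $\bar D=0$.*

*(iii) If $T$ is in $Z_2$, the efficient covariance matrix of its first-stage components is*
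$$\big[f_T(t)E_t(\Sigma^{-1}+\sigma^{-2}DD')\big]^{-1}.$$
*It is at most the first-stage oracle covariance $[f_T(t)E_t\Sigma^{-1}]^{-1}$, with equality only if $D=0$ a.s. given $T=t$.*

Suppose that the control function is linear and the variances are constant. The structural error is then $e+D'U$, and the share of its variance explained by $U$ is
$$R^2=\frac{D'\Sigma D}{\sigma^2+D'\Sigma D}.$$
Formula (4.1) becomes $\mathcal V^o/(1-R^2)$. When $d_x=1$, the variance in (iii) is $1-R^2$ times that of the first-stage oracle.

The oracle law of OHS therefore cannot extend locally uniformly to included exogenous regressors when all components have two derivatives. Their simulations would not reveal this, because the two errors are independent in those designs and so $D=0$.

## 5 Conclusion

Under the stated conditions, the matrix (2.2) determines the pointwise precision of regular estimation in the additive triangular model, and the proposed estimator attains it. The oracle is the correct benchmark for endogenous regressors and control functions. For included exogenous regressors it must be replaced by (4.1). Our tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

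## Appendix

### A Proof of the Results in Section 3

Fix one rotation of the folds and a sequence $t\in J$. Put $J_t=J\cap[t-2h,t+2h]$.

Every equation used by the estimator evaluates the true components at points of size at most $(\log\ell)^C$. By A2, multiplying them by a smooth cutoff outside this range places them in $\mathcal G$ for large $n$, with norms and support radius $o(\ell)$. We use these truncated versions, which leaves the equations and the normalization unchanged.

Schoenberg's quadratic spline approximation does not increase the suprema of a function or its first two derivatives. Each true component therefore has an approximant in $\mathcal S$ with uniform error $O(\ell n^{-2/5})$. Put
$$\theta_0=(F_0,\Delta_0)=(G-\tilde G,\ m-\tilde m),$$
so that $\|\theta_0\|_{\mathbb H}^2\le C\ell^3$. We repeatedly use the Sobolev bound $\|u\|_\infty+\|\dot u\|_\infty\le C\|u\|_{\mathbb H}$.

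**Lemma A.1.** *(i) W.p.a.1, $F_0\in\mathcal F$ and every $\Delta_{0l}\in\mathcal M$.*

*(ii) $\sum_{i=1}^n\chi_i^Z\|\Delta_0(Z_i)\|^2=O_P(n\rho^2)$.*

*(iii) $S_i\tilde\xi_i=S_i\{\phi_i(\theta_0)+\xi_i+r_i\}$, where $\sum_i\|S_ir_i\|^2=o_P(1)$. W.p.a.1, all kept $i\in I_2$ satisfy $\|\tilde U_i-U_i\|\le Cn^{-1/4}$ and $\|\tilde D_i-D_i\|\le Cn^{-1/8}$.*

*(iv) For $i\notin I_0$, $E[1\{T_i\in J_t\}\|\tilde\Lambda_i-\Lambda_i\|]=o(h)$.*

**Proof.** (i) Let $\hat f$ be the least squares fit to a vector $f+\varepsilon$ over a subset of a linear space with projection $\Pi$. Comparing it with any feasible $f^*$ gives
$$\|\hat f-f\|\le2\|\Pi\varepsilon\|+3\|f^*-f\|.$$
Our spaces have dimension $O(\ell n^{1/5})$. Conditioning on the $Z_i$ therefore gives $\sum_{I_0}\chi_i^Z\|\Delta_0(Z_i)\|^2=O_P(\ell^2n^{1/5})$.

Next condition on the $(X_i,Z_i)$ and use $|G(W_i)-G(\tilde W_i)|\le C\ell\|\Delta_0(Z_i)\|$. This gives
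$$\sum_{i\in I_0}\chi_i\{F_0(\tilde W_i)^2+(\tilde e_i-e_i)^2\}=O_P(\ell^4n^{1/5}).$$
Both sums are $o_P(n\rho^2)$.

(ii) The additive spline class has a uniform $1/n$-net of log cardinality $O(\ell^2n^{1/5})$. Take a net element $u$ with $E\chi^Z(m_l-u)^2\ge\rho^2/4$. By Chernoff's bound, the corresponding mean over $I_0$ falls below half of its expectation with probability at most $\exp(-n\rho^2/(C\ell^2))$. A union bound and the proof of (i) show that the population mean square of $\chi^Z\Delta_{0l}$ is at most $\rho^2$ w.p.a.1. Apply Markov's inequality on the other folds.

(iii) Only the first entry of $r_i$ is nonzero. It equals
$$G(W_i)-G(\tilde W_i)+\tilde D_i'\Delta_0(Z_i).$$
Since $\tilde U_i-U_i=\Delta_0(Z_i)$, part (i) and (2.3) give the two uniform bounds. Taylor's formula then gives $\|r_i\|\le Cn^{-1/8}\|\Delta_0(Z_i)\|$ for kept $i\in I_2$. By (ii), the sum of squares is $O_P(\ell^6n^{-1/20})$.

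(iv) The weights are bounded, and $(X,Z)$ given $T=s$ is tight uniformly over $s\in J$ by A4. We may thus restrict $(X_i,Z_i)$ to a bounded set. Cover it by cubes of diameter $1/\ell$. The points whose $1/\ell$-ball has probability below $n^{-1/2}$ then have total probability $O(\ell^Cn^{-1/2})=o(h)$.

At any other point, the ball contains at least $n^{1/2}/C$ pilot observations w.p.a.1. By the proof of (i), replacing residuals by errors changes the local average by $o_P(1)$. The moment bound and continuity in A3 make that average consistent. These probability statements are uniform in the point. The same argument applies to $\Sigma$, and clipping preserves consistency. ∎

A *box* is an event that restricts every coordinate $V$ to a bounded Borel set $B_V$, with $B_T\supset J$. An *exhaustion* is a nonrandom sequence of boxes whose sides increase and whose probabilities tend to one. Termwise intersections of two exhaustions are exhaustions.

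Let $\mathbf V$ be $W$ or $Z$, with marginals $\mu_j$. For an additive function $F$ of $\mathbf V$, write $\|F\|_\Gamma^2=E[1_\Gamma F(\mathbf V)^2]$.

**Lemma A.2.** *Given an exhaustion $(\Gamma_k)$, there are continuous linear functionals $c_j=c_j(F)$ and a second exhaustion with the following property. For each box of the second exhaustion, with sides $B_j$, there are $k$ and $C$ such that, for all $F$ with $\|F\|_{\mathbb H}<\infty$, all $v\in B_j$ and all $0<b\le1/C$:*

*(i) $|\sum_jc_j|+\sum_j\|F_j-c_j\|_{L^2(B_j,\mu_j)}\le C\|F\|_{\Gamma_k}$;*

*(ii) $|F_j(v)-c_j|\le Cb^{-1/2}\|F\|_{\Gamma_k}+b\|\dot F_j\|_\infty$;*

*(iii) if $V_j$ is in $U$, then $\sup_{|s-v|\le b}|\dot F_j(s)|\le Cb^{-3/2}\|F\|_{\Gamma_k}+\int_{v-b}^{v+b}|\ddot F_j|$.*

**Proof.** Call a seminorm of $F$ *controlled* if it is at most $C\|F\|_{\Gamma_k}$ for some $C$ and $k$. Let $\mu=\otimes_j\mu_j$, let $p_k$ be the $\mu$-density of $P(\Gamma_k,\mathbf V\in\cdot)$, and let $O_k=\{p_k\ge1/k\}$. Then
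$$\int_{O_k}F^2\,d\mu\le k\|F\|_{\Gamma_k}^2 .$$

Fix $j$ and write points as $(v,y)$, with $v$ the $j$th entry. The $p_k$ increase to the density of $\mathbf V$. Hence, for $\mu_j$-almost every $v$, some section $O_k(v)$ has positive $\mu_{-j}$-measure. That section fills at least three quarters of some finite union $\mathsf B$ of rational rectangles with $\mu_{-j}(\mathsf B)>0$.

There are countably many pairs $(k,\mathsf B)$. Up to a null set, the line thus splits into countably many bounded *pieces* $\alpha$ of positive $\mu_j$-measure, on each of which one pair works. For $v,v'\in\alpha$, the two sections overlap in measure at least $\mu_{-j}(\mathsf B)/2$, and
$$F_j(v)-F_j(v')=F(v,y)-F(v',y).$$
Square this identity, and integrate over the overlap and over $v,v'\in\alpha$. It follows that $\|F_j-\bar F_\alpha\|_{L^2(\alpha,\mu_j)}$ is controlled, where $\bar F_\alpha$ is the $\mu_j$-mean of $F_j$ on $\alpha$.

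A *cell* is a product $\prod_j\alpha_j$ of pieces that contains $\mathbf V$ with positive probability. This event meets some $\Gamma_k$ with positive probability. The triangle inequality in $L^2$ of the intersection shows that $|\sum_j\bar F_{\alpha_j}|$ is controlled.

Consider the vector space with one basis vector for each piece of each coordinate. Let $\mathcal L$ be the span of the vectors $\sum_j\alpha_j$ over all cells. If $\alpha$ and $\alpha'$ belong to the same coordinate, then $\alpha-\alpha'\in\mathcal L$. Otherwise some linear functional would vanish on $\mathcal L$ but not at $\alpha-\alpha'$, and its values on the pieces would define step functions that contradict A1(iii).

So $\bar F_\alpha-\bar F_{\alpha'}$ is a finite linear combination of cell sums and is controlled. Fix one cell and set $c_j=\bar F_{\alpha_j}$. This proves (i) when each $B_j$ is a finite union of pieces.

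Suppose $V_j=T$. By A4(ii), we can choose $k$ and finite unions of pieces $B_i$ such that $\Gamma_k\cap\{V_i\in B_i\text{ for all }i\ne j\}$ has probability at least $1/2$ given $T=s$, for all $s\in J$. On that event use
$$F_j-c_j=F-\sum_{i\ne j}(F_i-c_i)-\sum_ic_i .$$
This shows that $\|F_j-c_j\|_{L^2(J,\mu_j)}$ is controlled as well.

By the Lebesgue–Besicovitch differentiation theorem,
$$\liminf_{b\to0}\mu_j(\alpha\cap[v-b,v+b])/b>0\quad\text{for }\mu_j\text{-almost every }v\in\alpha .$$
If $V_j$ is in $U$, then $\mu_j$ has a density, and the same holds for $[v-b,v-b/2]$ and $[v+b/2,v+b]$. For the $r$th new box, let $B_j$ consist of the points of the first $r$ pieces at which these measures are at least $b/r$ for all $b\le1/r$. Add $J$ if $V_j=T$. For coordinates outside $\mathbf V$, keep the sides of $\Gamma_r$.

For $v\in J$ and small $b$, the set $J\cap[v-b,v+b]$ contains two intervals of length $b/4$ at distance $b/2$. By A4(i), each has measure at least $b/C$.

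Every set of measure at least $b/C$ just described contains a point where $|F_j-c_j|\le Cb^{-1/2}\|F\|_{\Gamma_k}$. One such point gives (ii). Two separated points and the mean value theorem give (iii). ∎

In the setting of Lemma A.2, put $N(F)^2=\|F\|_{\Gamma_k}^2+n^{-1}\|F\|_{\mathbb H}^2$. Taking $b=n^{-1/3}$ in (ii) and $b=n^{-1/4}$ in (iii) gives, respectively,
$$|F_j(v)-c_j|\le Cn^{1/6}N(F),\qquad \sup_{|s-v|\le n^{-1/4}}|\dot F_j(s)|\le Cn^{3/8}N(F).\tag{A.1}$$
Let $z_i(F)$ be $F(\mathbf V_i)$ or $F_j(V_{ji})-c_j$, multiplied by the indicator of a nonrandom subevent of the new box. For every fold $I$,
$$\sup_{F\ne0}\ N(F)^{-2}\Big|\sum_{i\in I}\{z_i(F)^2-Ez_i(F)^2\}\Big|=O_P(n^{5/6}).\tag{A.2}$$
Indeed, in the Hilbert norm $N$ the forms $z_i^2$ are IID rank-one operators. By (A.1) and Lemma A.2(i), their Hilbert–Schmidt norm is at most $Cn^{1/3}$. Their centered sum thus has expected squared Hilbert–Schmidt norm at most $Cn^{5/3}$. The subevent may depend on $n$.

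For a random family $\mathcal K$ of additive functions, write $\mathcal K\preceq a_n$ if some exhaustion satisfies $\sup_{F\in\mathcal K}\|F\|_{\Gamma_k}=O_P(a_n)$ for every $k$. Write $i\in\Gamma$ if observation $i$ lies in $\Gamma$.

**Lemma A.3.** *(i) Let $\|F\|_{\mathbb H}\le C\ell^2$ on $\mathcal K$, and let $a_n\ge n^{-1/2}$. Put $\mathbf V_i^*=Z_i$ if $\mathbf V=Z$, and $\mathbf V_i^*=\tilde W_i$ if $\mathbf V=W$. Suppose that, for some fold $I$ and every box $\Gamma$ of some exhaustion,*
$$\sup_{F\in\mathcal K}\sum_{i\in I\cap\Gamma}F(\mathbf V_i^*)^2=O_P(na_n^2).$$
*Then $\mathcal K\preceq a_n$.*

*(ii) There is an exhaustion such that, for each of its boxes, w.p.a.1 all observations of $I_1\cup I_2$ in the box are kept.*

**Proof.** Suppose $\mathcal K\preceq s_n$ with $s_n\ge n^{-1/2}$. This is true for $s_n=\ell^2$. Apply Lemma A.2 to the corresponding exhaustion, so that $N(F)=O_P(\ell^2s_n)$ uniformly on $\mathcal K$. Intersect the new exhaustion with the one in the hypothesis. On each resulting box $\Gamma$, (A.2) gives
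$$\|F\|_\Gamma\le C\Big\{n^{-1}\sum_{i\in I\cap\Gamma}F(\mathbf V_i)^2\Big\}^{1/2}+O_P(n^{-1/12})N(F).\tag{A.3}$$
If $\mathbf V=Z$, it follows that $\mathcal K\preceq a_n+n^{-1/50}s_n$. Repeating this 26 times proves (i) for $Z$.

On any fixed box, $\chi_i=\chi_i^Z=1$ for large $n$. Hence $\mathcal M\preceq\rho$. Lemma A.2(i)–(ii), with $b=n^{-4/15}$, gives
$$\sup_{u\in\mathcal M}|u(z)|=O_P(\ell^3n^{-4/15})=o_P(n^{-1/4})\tag{A.4}$$
uniformly on each box of an exhaustion.

If $\mathbf V=W$, intersect with these boxes as well. Then $|\tilde U_{li}-U_{li}|\le n^{-1/4}$ on $\Gamma$ w.p.a.1. By (A.1) and Lemma A.1(ii), replacing $W_i$ by $\tilde W_i$ in (A.3) costs
$$O_P(n^{3/8}\rho)N(F)=O_P(\ell^5n^{-1/40}s_n).$$
The same recursion proves (i) for $W$.

In particular $\mathcal F\preceq\rho$. Apply Lemma A.2(iii) with $b=n^{-4/25}$, which exceeds $n^{-1/4}$. On each box of an exhaustion, the second supremum in (2.3) is then uniformly $O_P(\ell^3n^{-4/25})=o_P(n^{-1/8})$. Together with (A.4), this proves (ii). ∎

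**Lemma A.4.** *Let $\Theta=\{\theta\in\mathbb H_0:Q(\theta)\le1\}$. For each $\epsilon>0$ there is an event $\mathcal E\subset\{T\in J\}$ such that:*

*(i) $P(\mathcal E\mid T=s)\ge1-\epsilon$ for all $s\in J$;*

*(ii) w.p.a.1 all observations of $I_1\cup I_2$ in $\mathcal E$ are kept;*

*(iii) $\sup_{\theta\in\Theta}\sum_{i\in\mathcal E,\ T_i\in J_t}\|S_i\psi_i(\theta)\|^2=o_P(1)$.*

**Proof.** All bounds below are uniform on $\Theta$, where $\|\theta\|_{\mathbb H}\le\ell^2$. The first-stage terms of $Q$ and Lemma A.3(i) give $\{\Delta_l:\theta\in\Theta\}\preceq n^{-1/2}$. By Lemma A.2(i) and (A.2), on each box $\Gamma$ of an exhaustion,
$$\sum_{i\in I_2\cap\Gamma}\|\Delta(Z_i)\|^2=O_P(1).$$
By Lemma A.3(ii) we may assume that these observations are kept, so their $\tilde D_i$ are bounded by Lemma A.1(iii). The outcome terms of $Q$ then give $\sum_{I_2\cap\Gamma}F(\tilde W_i)^2=O_P(1)$. Hence $\{F:\theta\in\Theta\}\preceq n^{-1/2}$.

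Apply Lemma A.2 to $F$ and to each $\Delta_l$. Intersect the resulting exhaustions with that of Lemma A.3(ii). For a box $\Gamma$ of this exhaustion and a constant $\bar k$, put
$$\mathcal E=\Gamma\cap\{T\in J,\ k_V(V\mid T)\le\bar k\text{ for all }V\ne T\}.$$
Then (ii) holds. By A4(ii), (i) holds if first $\bar k$ and then $\Gamma$ are large enough.

Each entry of $S_i\psi_i(\theta)$ is a combination, with bounded coefficients, of three kinds of terms. We treat those from $F$; those from $\Delta_l$ are handled identically. Note that $N(F)=O_P(\ell^2n^{-1/2})$.

First, there are differences $F_{U_l}(\tilde U_{li})-F_{U_l}(U_{li})$. By (A.1) and Lemma A.1(ii), their sum of squares is
$$O_P(n^{3/4}\cdot\ell^4n^{-1}\cdot n\rho^2)=O_P(\ell^{10}n^{-1/20}).$$

Second, there are centered components $F_j(V_{ji})-c_j$ with $V_j\ne T$. For fixed $F$,
$$nE\big[1_{\mathcal E}1\{T\in J_t\}(F_j(V_j)-c_j)^2\big]\le C\bar k\,nh\,\|F_j-c_j\|_{L^2(B_j,\mu_j)}^2 .$$
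The right side is $O_P(h)$. By (A.2), the empirical sum of squares is $O_P(h+\ell^4n^{-1/6})$.

Third, there is the constant $\sum_{j:V_j\ne T}c_j$. Lemma A.2(i) gives $\sum_jc_j=O_P(n^{-1/2})$. If $V_j=T$, then $\int_JF_j=0$, and so
$$|c_j|\le C\|F_j-c_j\|_{L^2(J,\mu_j)}=O_P(n^{-1/2}).$$
There are $O_P(nh)$ observations with $T_i\in J_t$, so the constant contributes $O_P(h)$. ∎

**Proof of Theorem 3.1.** Let $\mathcal D$ be generated by fold $I_0$, the $Z_i$ in $I_1$, and the $(X_i,Z_i)$ in $I_2$. Given $\mathcal D$, the vectors $S_i\xi_i$ are independent and centered, with bounded covariance matrices.

Stack the following blocks over $i\in I_T$:
$$
\begin{aligned}
\mathbf R&=\big(\mathsf w_i(\tilde A_i,\tilde v_i\tilde A_i)\big), & \Psi\theta&=\big(\mathsf w_i\psi_i(\theta)\big), & \mathbf y&=(\mathsf w_i\tilde Y_i),\\
\boldsymbol\tau&=\big(\mathsf w_i\tilde A_i\tau(\tilde T_i)\big), & \boldsymbol\xi&=(\mathsf w_i\xi_i), & \mathbf r&=(\mathsf w_ir_i).
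\end{aligned}
$$
The objects $\mathbf R,\Psi,\boldsymbol\tau,\mathbf r,Q,\theta_0$ are $\mathcal D$-measurable. By Lemma A.1(iii),
$$\mathbf y=\mathbf RH\gamma(t)+\boldsymbol\tau+\boldsymbol\xi+\mathbf r-\Psi(\hat\theta-\theta_0),$$
with $\|\mathbf r\|=o_P(1)$ and $\|\boldsymbol\tau\|=O_P(h^2\sqrt{nh})$.

*Local moments.* Let $S_i^0$ be $S_i$ with no observation discarded. Lemma A.4(i)–(ii), with $\epsilon$ arbitrary, shows that only $o_P(nh)$ observations with $T_i\in J_t$ are discarded.

If $T$ is in $U$, then uniformly over kept observations in the window, $\tilde v_i-v_i=o_P(1)$ and $\tau(\tilde T_i)-\tau(T_i)=o_P(h^2)$. In that case only $O_P(n^{3/4})=o_P(nh)$ observations have $T_i$ within $Cn^{-1/4}$ of an endpoint of $J\cap[t-h,t+h]$. If $T$ is not in $U$, then $\tilde T_i=T_i$.

Combining these facts with Lemma A.1(iii)–(iv) gives
$$\sum_{i\in I_T}\big\|(\tilde A_i,\tilde v_i\tilde A_i)'\mathsf w_i^2-K_i\Phi_i'S_i^0\Lambda_i\big\|^2=o_P(nh).$$
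These matrices are $\mathcal D$-measurable, and $\Phi_i'S_i^0=0$ for $i\notin I_T$. The Cauchy–Schwarz inequality and the law of large numbers give
$$\mathbf R'\mathbf R=\tfrac13nh\{\mathbb M+o_P(1)\}.\tag{A.5}$$
Using also the conditional Chebyshev inequality for the noise, we obtain
$$\mathbf R'(\boldsymbol\xi+\boldsymbol\tau)=\sum_iK_i\Phi_i'S_i^0\Lambda_i\{\xi_i+A_i\tau(T_i)\}+o_P(nh\delta_n).\tag{A.6}$$

*Comparison of weights.* Give $\mathbb H_0$ the inner product of $Q$, and let $\Psi^*$ be the adjoint of $\Psi$. Minimizing (2.4) over $\vartheta$ leaves a generalized least squares problem with covariance matrix $I+\Psi\Psi^*$. Hence, for a fixed unit vector $c$, the estimate of $c'H\gamma(t)$ is $a'\mathbf y$, where $a$ minimizes
$$\|a\|^2+Q(\Psi^*a)\quad\text{subject to}\quad\mathbf R'a=c.$$
The vector $a$ is $\mathcal D$-measurable. Put $a^o=\mathbf R(\mathbf R'\mathbf R)^{-1}c$. Since $a-a^o$ is orthogonal to $a^o$, every feasible $a^\dagger$ satisfies
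$$\|a-a^o\|^2+Q(\Psi^*a)\le\|a^\dagger\|^2-\|a^o\|^2+Q(\Psi^*a^\dagger).\tag{A.7}$$

Take $\mathcal E$ from Lemma A.4, with $\epsilon$ small. Form $\mathbf R_{\mathcal E}$ by setting to zero the blocks of $\mathbf R$ with $i\notin\mathcal E$ or $T_i\notin J_t$. Let $a^\dagger=\mathbf R_{\mathcal E}(\mathbf R_{\mathcal E}'\mathbf R_{\mathcal E})^{-1}c$, which is feasible.

With probability at least $1-C\sqrt\epsilon-o(1)$, at most $\sqrt\epsilon\,nh$ nonzero blocks are removed, and each is bounded. By (A.5), the inverse then exists and
$$\|a^\dagger\|^2-\|a^o\|^2\le C\sqrt\epsilon/(nh),$$
with $C$ independent of $\epsilon$. Lemma A.4(iii) gives
$$Q(\Psi^*a^\dagger)=\sup_{\theta\in\Theta}(a^{\dagger\prime}\Psi\theta)^2=o_P(1)\|a^\dagger\|^2 .$$
The left side of (A.7) does not depend on $\epsilon$. Therefore
$$\|a-a^o\|^2+Q(\Psi^*a)=o_P(1/(nh)).\tag{A.8}$$

*Conclusion.* We have $\hat\theta-\theta_0\in\mathbb H_0$. For $\vartheta\in\mathbb H_0$, the normal equations of Step 2 read
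$$\langle\vartheta,\hat\theta-\theta_0\rangle_Q=\sum_i\phi_i(\vartheta)'S_i(\xi_i+r_i)-\ell^{-4}\langle\vartheta,\theta_0\rangle_{\mathbb H}.$$
If $\vartheta$ is $\mathcal D$-measurable, the conditional second moment of the right side is at most
$$CQ(\vartheta)\Big(1+\sum_i\|S_ir_i\|^2+\ell^{-4}\|\theta_0\|_{\mathbb H}^2\Big).$$
Taking $\vartheta=\Psi^*a$ and using (A.8) gives $a'\Psi(\hat\theta-\theta_0)=o_P((nh)^{-1/2})$. By (A.8) again, $a'\mathbf r$ and $(a-a^o)'\boldsymbol\xi$ are $o_P((nh)^{-1/2})$, and $(a-a^o)'\boldsymbol\tau=o_P(h^2)$. Thus
$$a'\mathbf y-c'H\gamma(t)=c'(\mathbf R'\mathbf R)^{-1}\mathbf R'(\boldsymbol\xi+\boldsymbol\tau)+o_P(\delta_n).$$
Insert (A.5) and (A.6), and average over the rotations. For each $i$, the three matrices $S_i^0$ sum to the identity. This gives the stated expansion. ∎

**Proof of Theorem 3.2.** (i) Continuity of $\mathcal I$ gives $\mathbb M\to\operatorname{diag}(1,\upsilon_{21})\otimes\mathcal I(t)$. Since $\tau(t+hv)=\frac12h^2v^2\ddot\beta(t)+o(h^2)$ and $K$ is symmetric, the term in $\tau$ contributes $b(t)+o_P(h^2)$.

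The scores $s_i=K_i\Phi_i'\Lambda_i\xi_i$ are centered, because $U_i$ enters as an error only when $T$ is in $Z$. Their outcome and first-stage parts are uncorrelated, because $E(e\mid X,Z)=0$. Hence
$$h^{-1}Es_is_i'\to\operatorname{diag}(\upsilon_{02},\upsilon_{22})\otimes\mathcal I(t),\qquad E\|s_i\|^{2+\eta}=O(h).$$
Lyapunov's theorem gives the limit.

Windows around distinct points of one coordinate are eventually disjoint. For different coordinates, A4 shows that an observation lies in both windows with probability $o(h)$. By Hölder's inequality, the cross-covariance of the scores is then $o(h)$. The Cramér–Wold device completes the proof.

(ii) Each block has size $n'\asymp n/\log n$, and A5 holds for $(n',h)$. Theorem 3.1 holds along every sequence in $J$. So there is a $C$ such that, for large $n$ and all $t\in J$, the error $\|H[\hat\gamma(t)-\gamma(t)]\|$ in a block exceeds $C\delta_{n'}$ with probability at most $1/4$.

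By Hoeffding's inequality, this happens in at least half of the blocks with probability at most $n^{-2}$. A union bound covers the $O(1/h)$ grid points. By A2, extension between grid points adds $O_P(\delta_{n'})$. ∎

### B Proof of the Results in Section 4

**Construction of $P_{n,\varphi}$.** Let $G_n$ and $m_n$ be the perturbed functions, and put
$$d_n^X=m_n(Z)-m(Z),\qquad d_n^Y=G_n(X,Z_1,X-m_n(Z))-G(W).$$
Both vanish unless $|T-t|\le Ch$. Both are uniformly $O((nh)^{-1/2})$, because the $\dot\lambda_l$ are bounded.

Let $\bar e$ be $e1\{|e|\le\ell\}$ minus its mean given $(X,Z)$. Let $\bar U$ be $U1\{\|U\|\le\ell\}$ minus its mean given $Z$. Set
$$s_e=\bar e/E(\bar ee\mid X,Z),\qquad s_U=E(\bar UU'\mid Z)^{-1}\bar U .$$
By A3 these are uniformly $O(\ell)$. They approach $e/\sigma^2$ and $\Sigma^{-1}U$ in conditional mean square, uniformly in the conditioning variables. For large $n$ define
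$$\frac{dP_{n,\varphi}}{dP}=(1+s_U'd_n^X)(1+s_ed_n^Y).$$
The first factor tilts the law of $X$ given $Z$ and shifts its mean by exactly $d_n^X$. The second tilts the law of $Y$ given $(X,Z)$ and shifts its mean by exactly $d_n^Y$. Thus (2.1) holds with $(G_n,m_n)$.

**Proof of Theorem 4.1.** (i) By Taylor's formula, the vector $(d_n^Y,d_n^{X\prime})'-A\zeta_n(T)$ is $O(1/(nh))$ when $U$ is in a bounded set. It is $O((nh)^{-1/2})$ everywhere. Since $U$ is tight given $T\in J$, its mean square is $o(1/n)$.

Write the density ratio for observation $i$ as $1+x_i$. Then $Ex_i=0$, $x_i\to0$ uniformly, and
$$nE\{x_i-\zeta_n(T_i)'A_i'\Lambda_i\xi_i\}^2\to0 .$$
Expanding the logarithm gives
$$\sum_i\log(1+x_i)=\sum_i\zeta_n(T_i)'A_i'\Lambda_i\xi_i-\tfrac12\|\varphi\|_{\mathcal I}^2+o_P(1),\qquad \|\varphi\|_{\mathcal I}^2=\int\varphi'\mathcal I(t)\varphi .\tag{B.1}$$
As in the proof of Theorem 3.2, the sum on the right is asymptotically $N(0,\|\varphi\|_{\mathcal I}^2)$. It is linear in $\varphi$. Restoring the normalization changes $\beta$ by $O(h(nh)^{-1/2})$, so
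$$\sqrt{nh}\{\gamma_h(P_{n,\varphi})-\gamma_h(P)\}\to\mathsf L\varphi:=\int(1,v/\upsilon_{21})'\otimes\varphi(v)K(v)\,dv .$$

We use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). It concerns asymptotically normal experiments, as in (B.1), indexed by a linear subspace of a Hilbert space. If the rescaled parameter converges to a continuous linear map $\mathsf L$, it states that the limit law of every regular estimator is a convolution with $N(0,\mathsf L\mathsf L^*)$.

For $c=(c_1',c_2')'$, the functional $c'\mathsf L$ has representer
$$K(v)\,\mathcal I(t)^{-1}(c_1+c_2v/\upsilon_{21}),$$
whose squared norm is $c'\Omega(t)c$. Hence $\mathsf L\mathsf L^*=\Omega(t)$.

The stochastic term in Theorem 3.1, multiplied by $\sqrt{nh}$, is jointly asymptotically normal with the score in (B.1). Their limiting covariance is
$$\{\operatorname{diag}(1,\upsilon_{21})\otimes\mathcal I(t)\}^{-1}\int(1,v)'\otimes\mathcal I(t)\varphi(v)K(v)\,dv=\mathsf L\varphi .$$
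By Le Cam's third lemma, $H\hat\gamma(t)$ is regular with limit $N(0,\Omega(t))$.

(ii) Fix, once and for all, a smooth compactly supported $\varphi_0$ with $\varphi_0(0)=1$, $\int\varphi_0=0$ and $\int\varphi_0^2=1$. With $\iota_a$ the $a$th unit vector, take
$$\varphi=\mathcal V^{-1/2}\mathcal I(t)^{-1}\iota_a\varphi_0,\qquad h_0=\big(\mathcal V^{1/2}\|\ddot\varphi_0\|_\infty/M\big)^{2/5}.$$
Then $\|\varphi\|_{\mathcal I}=1$, and $\ddot\beta_a$ changes by at most $M$. The squared change in $\beta_a(t)$ is
$$\frac{\mathcal V}{nh}=\|\ddot\varphi_0\|_\infty^{-2/5}M^{2/5}\mathcal V^{4/5}n^{-4/5}.$$
The larger of the two risks is at least one quarter of this quantity times $\int\min(dP^n,dP_{n,\varphi}^n)$. By (B.1), the integral tends to $2\Pr\{N(0,1)>1/2\}$. ∎

**Proof of Corollary 4.2.** Theorem 4.1(i) shows that $\mathcal I(t)^{-1}$ is the bound and that it is attained. Part (i) follows from (2.2) and Jensen's inequality, and part (iii) directly from (2.2). For (ii), put $\omega=E_t\sigma^{-2}$. Then
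$$\frac{\mathcal I(t)}{f_T(t)}=\begin{pmatrix}\omega&-\omega\bar D'\\-\omega\bar D&E_t(\Sigma^{-1}+\sigma^{-2}DD')\end{pmatrix}.$$
The Schur complement of $\omega$ is the positive definite matrix in square brackets in (4.1). Block inversion gives (4.1), whose second term vanishes exactly when $\bar D=0$. ∎
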